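# On the Norm Convergence of Subgradients of Mosco Convergent Convex Functions

Claude

*Autonomous unpublished manuscript*

Let proper lower semicontinuous convex functions on a Banach space $E$ Mosco converge to a function whose domain has nonempty interior. We ask at which interior points at least one subgradient of the limit is a norm limit of subgradients of the approximating functions. These points always form a residual set if and only if $E$ is Asplund. If $E$ is weakly compactly generated, they always exist if and only if they are always dense, and this is equivalent to a weak* Bishop–Phelps property of $E$. The absence of $l_1$ is necessary but not sufficient: we construct a separable space not containing $l_1$ whose dual has a norm closed bounded convex subset with no weak* support point.

*Keywords:* Subdifferentials, Mosco convergence, Attouch's theorem, Asplund spaces, weak* support points

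*Mathematics Subject Classification:* 49J52, 46B20, 46B22

## 1. Introduction

In a reflexive space, the Attouch Theorem [2] makes every subgradient of a Mosco limit a norm limit of subgradients of the approximating functions. This fails in every nonreflexive space, see [3, Prop. 4.1]. Zagrodny [21] recovered the conclusion for weak* convergence, when the space is weakly compactly generated (WCG) and the functions are uniformly bounded above on a nonempty open set. Correa, Pérez-Aros and Santander [7] recently extended his theorem to $\Gamma$-convergence.

Recall that $f=\text{Mosco-}\lim f_n$ means:

**S1** $f(x)\le\liminf f_n(x_n)$ whenever $x_n\to x$ weakly;

**S2** every $x$ is the norm limit of a sequence $\{x_n\}$ with $f_n(x_n)\to f(x)$.

Both conditions pass to subsequences. They hold when lower semicontinuous convex functions increase pointwise to $f$.

Example 1.1 of [21] exhibits a subgradient at $0\in l_1$ which cannot be approximated in norm. Yet another subgradient at the same point, $(1,1,\dots)$, belongs to every $\partial f_n(0)$. This suggests a question: *must some subgradient of the limit be approximable in norm, and at how many points?* There is one simple obstruction.

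**Example 1.1.** Suppose that $E$ contains $l_1$ isomorphically. By Ørno's theorem [16], there are norm one functionals $x_n^*$ tending to $0$ uniformly on weakly compact sets. The functions $f_n:=x_n^*$ Mosco converge to $0$, and their subgradients have no norm limit.

We study limits whose domain has nonempty interior, with no uniform bound on the sequence. Let $D$ be the set of interior points at which some subgradient is approximable in norm. We show that $D$ is always residual in the interior of the domain exactly when $E$ is Asplund (Theorem 3.3). For WCG spaces, $D$ is always nonempty exactly when it is always dense, and exactly when $E$ has the following property (Theorem 3.5).

**(BP\*)** For every nonempty norm closed bounded convex set $C\subset E^*$, the elements of $E$ attaining their supremum on $C$ are dense in $E$.

This property is sufficient for density in every Banach space. It yields an Attouch-type description of Mosco convergence to finite continuous limits (Corollary 3.6).

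One might expect Example 1.1 to be the only obstruction. Indeed, in the absence of $l_1$, Mosco convergence to an affine function is known to have strong consequences [4, 5], and Proposition 3.2 below produces approximable affine minorants arbitrarily close to touching any continuous limit. Nevertheless, they may never touch it. In Theorem 3.8 and Example 3.9 we construct a separable space without $l_1$, and an equi-Lipschitz sequence on it, for which the weak* convergence in [21] cannot be improved even to weak convergence, at any point and for any subgradient.

Strong convergence of subgradients in several classes of spaces, including Asplund spaces, is also treated in [22]. We have not had access to its full text, so the sufficiency part of Theorem 3.3 may overlap with it.

## 2. Preliminaries

All spaces are real Banach spaces. We write $\sigma_C$ for the support function of $C$, and $\partial_\epsilon$ for the $\epsilon$-subdifferential. Our assumption on sequences is

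**(H)** $f,f_n:E\to\mathbf R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, $f=\text{Mosco-}\lim f_n$, and $\Omega:=\operatorname{int}\operatorname{dom}f\neq\emptyset$.

Then $f$ is locally Lipschitz on $\Omega$. Let $L$ be the set of norm limits of sequences $(x_n,x_n^*)\in Graph(\partial f_n)$, and put
$$D:=\{x\in\Omega\mid (x,x^*)\in L\text{ for some }x^*\}.$$

We give $X:=E\times\mathbf R$ the norm $\|h\|+|s|$ and identify $b=(y^*,t)\in X^*$ with the affine function $b(x)=\langle y^*,x\rangle+t$. Thus $\langle b,(sx,s)\rangle=s\,b(x)$. A *tangent* of $f$ at $x$ is a function $f(x)+\langle x^*,\cdot-x\rangle$ with $x^*\in\partial f(x)$. Put
$$A_n:=\{b\in X^*\mid b\le f_n\},\qquad d(b):=\limsup_n\operatorname{dist}(b,A_n),\qquad N:=\{b\mid d(b)=0\}.$$
The set $N$ is convex and norm closed. By **S2**, its elements are minorants of $f$.

We use the following standard facts, see [18] and, for (c), also [10].

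**Theorem 2.1.** *Let $g$ be proper, lower semicontinuous and convex on $E$.*

(a) *(Brøndsted–Rockafellar) If $y^*\in\partial_\epsilon g(u)$, there is $(x,x^*)\in Graph(\partial g)$ with $\|x-u\|\le\sqrt\epsilon$ and $\|x^*-y^*\|\le\sqrt\epsilon$.*

(b) *(Šmulyan) If $g$ is Fréchet differentiable at $x$, $y_k^*\in\partial_{\epsilon_k}g(x)$ and $\epsilon_k\to0$, then $\|y_k^*-g'(x)\|\to0$.*

(c) *If $E$ is not Asplund, then $E^*$ fails the Radon–Nikodým property. Hence there are $\epsilon>0$ and a bounded sequence $\{y_i^*\}$ such that each $y_i^*$ lies in the norm closed convex hull of $\{y_k^*\mid\|y_k^*-y_i^*\|>\epsilon\}$.*

A *slice* of a set $K$ in a dual space is a nonempty intersection of $K$ with a weak* open half-space. A *combination of slices* is a set $\sum_{i=1}^p\lambda_iS_i$, where the $S_i$ are slices, $\lambda_i>0$ and $\sum\lambda_i=1$.

**Theorem 2.2.** *Let $X$ contain no copy of $l_1$, and let $K\subset X^*$ be nonempty, convex and weak\* compact.*

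(a) *Every bounded sequence in $X$ has a weakly Cauchy subsequence* [20].

(b) *$K$ contains combinations of slices of arbitrarily small diameter* [11, Cor. VI.18].

(c) *Every nonempty relatively weak\* open subset of $K$ contains a combination of slices of $K$* (Bourgain's lemma, [11, Lemma II.1]).

It follows that *every nonempty relatively weak\* open $U\subset K$ contains combinations of slices of $K$ of arbitrarily small diameter*. Indeed, shrink $U$ to be convex and apply (b) to its weak* closure. Intersect the resulting slices with $U$, and apply (c) to each intersection.

A set is *weakly precompact* if every sequence in it has a weakly Cauchy subsequence. Absolutely convex hulls preserve this property by a theorem of Stegall, see [19, Section 2.1]. The factorization method of [8], see [14], therefore gives the following.

**Theorem 2.3.** *Let $W$ be a separable weakly precompact subset of a Banach space $F$. There are a separable Banach space $Z$ not containing $l_1$ and a bounded operator $T:Z\to F$ such that $W\subset\operatorname{cl}T(B_Z)$.*

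Finally, a WCG space has a projectional skeleton [15]. In particular, it is the union of an increasing directed family $\{Y_s\}$ of separable complemented subspaces such that $\operatorname{cl}\bigcup_kY_{s_k}$ belongs to the family whenever $s_1\le s_2\le\dots$.

## 3. Results

We first express the problem in terms of $N$.

**Lemma 3.1.** *Assume* (H). *Then $(x,x^*)\in L$ if and only if $f(x)$ is finite and $b:=f(x)+\langle x^*,\cdot-x\rangle$ belongs to $N$. In this case $x^*\in\partial f(x)$, and $f_n(x_n)\to f(x)$ for every sequence $(x_n,x_n^*)\in Graph(\partial f_n)$ converging in norm to $(x,x^*)$.*

**Proof.** Let $(x_n,x_n^*)$ be such a sequence. For $u\in\operatorname{dom}f$, take $u_n\to u$ as in **S2** and pass to the limit in $f_n(u_n)\ge f_n(x_n)+\langle x_n^*,u_n-x_n\rangle$. Together with **S1**, this gives
$$f(u)-\langle x^*,u-x\rangle\ge\limsup f_n(x_n)\ge\liminf f_n(x_n)\ge f(x).$$
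Hence $x^*\in\partial f(x)$, and $u=x$ yields $f_n(x_n)\to f(x)$. The corresponding tangents of $f_n$ converge to $b$, so $b\in N$.

Conversely, let $b_n\in A_n$ converge to $b$, and take $u_n\to x$ as in **S2**. The linear part of $b_n$ belongs to $\partial_{\epsilon_n}f_n(u_n)$, where $\epsilon_n:=f_n(u_n)-b_n(u_n)\to0$. Apply Theorem 2.1(a). ∎

The next proposition supplies elements of $N$. The use of differences of a weakly Cauchy sequence in its proof is borrowed from [4, 5, 16].

**Proposition 3.2.** *Assume* (H), *and suppose that $E$ does not contain $l_1$. Let $V\subset\Omega$ be an open ball on which $f$ is Lipschitz, and let $K$ be the weak\* closed convex hull of the tangents at points of $V$. Then $N\cap K$ is weak\* dense in $K$. In particular,*
$$f(x)=\sup\{b(x)\mid b\in N\cap K\}\qquad(x\in V).\tag{1}$$

**Proof.** The set $K$ is weak* compact and consists of minorants of $f$. For $x\in V$ and $\delta>0$, put $S(x,\delta):=\{c\in K\mid c(x)>f(x)-\delta\}$.

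*Step 1. Every slice of $K$ contains some $S(x,\delta)$.*

Let the slice be $\{c\in K\mid\langle c,u\rangle>\alpha\}$, where $u=(h,s)$. It contains a tangent $c_1$ at some $x_1\in V$. Choose $t>0$ so small that $1+ts>0$ and $x:=(x_1+th)/(1+ts)\in V$. We have
$$t\langle c,u\rangle=(1+ts)c(x)-c(x_1).$$
For $c\in S(x,\delta)$, the inequalities $c(x)>c_1(x)-\delta$ and $c(x_1)\le c_1(x_1)$ give $t\langle c,u\rangle>t\langle c_1,u\rangle-(1+ts)\delta$. Any sufficiently small $\delta$ will do.

*Step 2. For every combination $\Gamma$ of slices of $K$ and every $b\in X^*$,*
$$d(b)\le\sup_{c\in\Gamma}\|b-c\|.\tag{2}$$

By Step 1 we may assume that $\Gamma=\sum\lambda_iS(x_i,\delta)$. Let $0<\eta<d(b)$. After passing to a subsequence, $\operatorname{dist}(b,A_n)>\eta$ for all $n$. There are then points $v_n$ with
$$f_n(v_n)<b(v_n)-\eta(1+\|v_n\|).$$
Otherwise the sandwich theorem would give a continuous affine function between $b-\eta(1+\|\cdot\|)$ and $f_n$. Lowering it by a constant would produce an element of $A_n$ within $\eta$ of $b$.

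Put $s_n:=(1+\|v_n\|)^{-1}$, $h_n:=s_nv_n$ and $u_n:=(h_n,s_n)$. Then
$$\|u_n\|=1,\qquad s_nf_n(v_n)<\langle b,u_n\rangle-\eta.\tag{3}$$
Passing to a further subsequence, assume that $\{u_n\}$ is weakly Cauchy, and let $\beta:=\lim\langle b,u_n\rangle$.

Fix $x=x_i$. For $\tau\in(0,1)$, set
$$w_m:=\frac{x-\tau h_m}{1-\tau s_m},\qquad\text{so that}\qquad\|w_m-x\|\le\frac{\tau(1+\|x\|)}{1-\tau}.$$
Let $M$ be a Lipschitz constant of $f$ on $V$. Fix $\tau$ so small that, for every $m$, we have $w_m\in V$ and $2M\|w_m-x\|<\delta$. Any tangent $c_m^i$ at $w_m$ then belongs to $S(x,\delta)$.

By **S2**, there are increasing indices $n(m)$ and points $z_m$ with $\|z_m-w_m\|<1/m$ and $f_{n(m)}(z_m)<f(w_m)+1/m$. Let
$$p_m:=(1-\tau s_{n(m)})z_m+\tau s_{n(m)}v_{n(m)}.$$
Then
$$p_m-x=(1-\tau s_{n(m)})(z_m-w_m)+\tau(s_m-s_{n(m)})w_m+\tau(h_{n(m)}-h_m),$$
which tends weakly to $0$. The numbers $f(w_m)$ are bounded, so **S1**, convexity and (3) imply
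$$f(x)\le(1-\tau s_m)f(w_m)+\tau(\beta-\eta)+o(1).$$
On the other hand,
$$(1-\tau s_m)f(w_m)=c_m^i(x)-\tau\langle c_m^i,u_m\rangle\le f(x)-\tau\langle c_m^i,u_m\rangle.$$
Thus $\limsup_m\langle c_m^i,u_m\rangle\le\beta-\eta$ for each $i$. The elements $c_m:=\sum\lambda_ic_m^i$ of $\Gamma$ satisfy $\liminf\langle b-c_m,u_m\rangle\ge\eta$, which proves (2).

*Step 3.* Let $U\subset K$ be nonempty and relatively weak* open. By the consequence of Theorem 2.2, there is a combination of slices $\Gamma_1$ whose weak* closure lies in $U$ and whose diameter is at most $1$. Applying the same consequence to each constituent slice, we obtain combinations $\Gamma_1\supset\Gamma_2\supset\dots$ with $\operatorname{diam}\Gamma_k\le1/k$. Their norm closures have a common point $b\in U$. By (2), $d(b)\le1/k$ for all $k$, so $b\in N$. ∎

The question is now whether the supremum in (1) is attained. We begin with attainment at generic points.

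**Theorem 3.3.** *A Banach space $E$ is Asplund if and only if $D$ is residual in $\Omega$ whenever* (H) *holds. More precisely:*

(i) *if $E$ does not contain $l_1$ and* (H) *holds, then $(x,f'(x))\in L$ at every point of Fréchet differentiability of $f$;*

(ii) *if $E$ is not Asplund, there is a nondecreasing equi-Lipschitz sequence of sublinear functions for which $D$ is meagre in $\Omega=E$.*

**Proof.** (i) By (1), there are $b_k\in N$ with $b_k(x)\to f(x)$. Their linear parts converge in norm to $f'(x)$ by Theorem 2.1(b). Since $N$ is closed, it contains the tangent at $x$, and Lemma 3.1 applies. An Asplund space contains no $l_1$, and on it $f$ is Fréchet differentiable on a residual subset of $\Omega$. This proves one implication of the equivalence.

(ii) We use a category argument of the kind introduced by Bourgain [6]. Take $\epsilon$ and $\{y_i^*\}$ from Theorem 2.1(c). Every slice of $\{y_i^*\}$ has diameter greater than $\epsilon$. Put $f_n:=\max_{i\le n}y_i^*$ and $f:=\sup_iy_i^*$.

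All subgradients of the $f_n$ lie in the separable set $C:=\operatorname{cl}\operatorname{conv}\{y_i^*\}$. Cover $C$ by countably many closed balls $B(c_j,\epsilon/4)$. Then $D$ is contained in the union of the sets
$$F_j:=\{x\mid\partial f(x)\cap B(c_j,\epsilon/4)\ne\emptyset\},$$
which are closed by weak* compactness.

Suppose that $B(x,r)\subset F_j$. Using a subgradient at $x+h$, we get $f(x+h)-f(x)\le\langle c_j,h\rangle+\epsilon r/4$ for $\|h\|\le r$. If $\langle y_i^*,x\rangle>f(x)-\epsilon r/4$, it follows that $\langle y_i^*-c_j,h\rangle\le\epsilon r/2$ for all these $h$. This gives a slice of diameter at most $\epsilon$, a contradiction. Hence every $F_j$ is nowhere dense. ∎

For attainment on a dense set we need two facts about (BP\*). The construction in part (ii) is in the spirit of Hagler [13].

**Lemma 3.4.** *If $E$ has* (BP\*), *then* (i) *$X=E\times\mathbf R$ has* (BP\*), *and* (ii) *$E$ does not contain $l_1$.*

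**Proof.** (i) Let $C\subset X^*$ be nonempty, norm closed, bounded and convex. Write $\sigma:=\sigma_C$, and let $G\subset X$ be an open ball. If $\sigma$ is affine on $G$, every element of $G$ attains its supremum on $C$, by Theorem 2.1(b).

Otherwise there are $u,h$ with $u\pm h\in G$ and $2\sigma(u)<\sigma(u+h)+\sigma(u-h)$. Put
$$\gamma:=\tfrac12\big(\sigma(u+h)-\sigma(u-h)\big),\qquad\varphi_v(\lambda):=\sigma(v+\lambda h)-\lambda\gamma.$$
The open set
$$G':=\{v\mid v\pm h\in G,\ \varphi_v(\pm1)>\varphi_v(0)\}$$
contains $u$. Subadditivity gives $-\sigma(-h)<\gamma<\sigma(h)$, so $C':=\{c\in C\mid\langle c,h\rangle=\gamma\}$ is nonempty.

A translate of $C'$ lies in $(X/\mathbf Rh)^*$. The space $X/\mathbf Rh$ is isomorphic to $E$, because all closed hyperplanes of $X$ are isomorphic. Therefore some $v\in G'$ attains its supremum on $C'$, say at $c_1$.

The concave function $t\mapsto\sup\{\langle c,v\rangle\mid c\in C,\ \langle c,h\rangle=t\}$ has a supergradient $-\lambda$ at the interior point $\gamma$ of its domain. This means that $v+\lambda h$ attains its supremum on $C$ at $c_1$. Moreover, $\varphi_v(\lambda)=\langle c_1,v\rangle\le\varphi_v(0)$. Convexity of $\varphi_v$ forces $|\lambda|<1$, so $v+\lambda h\in G$.

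(ii) Suppose that $\{e_k\}\subset E$ is equivalent to the basis of $l_1$. Define $R:E^*\to l_\infty$ by $Ry^*:=(\langle y^*,e_k\rangle)_k$. By the Hahn–Banach theorem and Zorn's lemma, there is a minimal weak* compact set $Y$ with $R(Y)=\Delta:=\{-1,1\}^{\mathbb N}$.

Let $t_i(k)$ be $1$ or $-1$ according to the $i$-th binary digit of $k$. Change finitely many coordinates of each $t_i$ so that every tail of $\{t_i\}$ is dense in $\Delta$ for the product topology. We still have $\|\sum a_it_i\|_\infty=\sum|a_i|$ for finite sums.

Choose $y_i^*\in Y$ with $Ry_i^*=t_i$. Then $\{y_i^*\}$ is equivalent to the basis of $l_1$, and by minimality each of its tails is weak* dense in $Y$. The bounded convex set
$$C:=\Big\{\sum_{i=1}^\infty\lambda_i(y_i^*,-1/i)\ \Big|\ \lambda_i\ge0,\ \sum\lambda_i=1\Big\}\subset X^*$$
is therefore norm closed. For $s>0$ we have $\sigma_C(x,s)=\sigma_Y(x)$, and this value is not attained on $C$. This contradicts (i). ∎

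**Theorem 3.5.** *Consider the following statements about a Banach space $E$:*

(i) *$E$ has* (BP\*);

(ii) *$D$ is dense in $\Omega$ whenever* (H) *holds;*

(iii) *$D\ne\emptyset$ whenever* (H) *holds and $\{f_n\}$ is nondecreasing.*

*Then* (i) ⇒ (ii) ⇒ (iii). *If $E$ is WCG, all three are equivalent.*

**Proof.** Assume (i) and (H). By Lemma 3.4(ii), Proposition 3.2 applies to every open ball $V\subset\Omega$ on which $f$ is Lipschitz. By Lemma 3.4(i), some element of the open cone $\{(sx,s)\mid s>0,\ x\in V\}$ attains its supremum on $N\cap K$. Thus the supremum in (1) is attained for some $x\in V$, and $x\in D$ by Lemma 3.1. This proves (ii), which clearly implies (iii).

Now let $E$ be WCG and fail (BP\*). Choose a nonempty norm closed bounded convex set $C\subset E^*$ and an open ball $G$, with centre $u$, no element of which attains its supremum on $C$.

Using the skeleton, choose inductively indices $s_1\le s_2\le\dots$ and countable sets $C_1\subset C_2\subset\dots\subset C$ such that:

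- $u\in Y_{s_1}$;
- $\sigma_{C_k}=\sigma_C$ on $Y_{s_k}$;
- restriction to $Y_{s_{k+1}}$ is isometric on $\operatorname{span}C_k$.

Enumerate $\bigcup C_k$ as $\{y_i^*\}$, and let $P$ be a bounded projection onto $Y:=\operatorname{cl}\bigcup Y_{s_k}$. Then $\sup_iy_i^*=\sigma_C$ on $Y$, and restriction to $Y$ is isometric on $\operatorname{span}\{y_i^*\}$.

Take a closed ball $B$ centred at $u$ with $P(B)\subset G$. Define $f_n(x):=\max_{i\le n}\langle y_i^*,Px\rangle$ on $B$, and $f_n:=+\infty$ elsewhere. This sequence is nondecreasing, and (H) holds with $f=\sigma_C\circ P$ on $B$ and $\Omega=\operatorname{int}B$.

Suppose that $(x_n,x_n^*)\in Graph(\partial f_n)$ converges in norm and $x:=\lim x_n\in\Omega$. For large $n$,
$$x_n^*=z_n^*\circ P,\qquad z_n^*\in\operatorname{conv}\{y_i^*\},\qquad\langle z_n^*,Px_n\rangle=f_n(x_n).$$
Since $\|z_n^*-z_m^*\|\le\|x_n^*-x_m^*\|$, the sequence $\{z_n^*\}$ converges to some $z^*\in C$. Then $\langle z^*,Px\rangle=\sigma_C(Px)$, although $Px\in G$. This contradiction shows that $D=\emptyset$. ∎

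We do not know whether the WCG assumption can be removed from the last implication.

**Corollary 3.6.** *Let $E$ be Asplund or, more generally, have* (BP\*). *Let $f:E\to\mathbf R$ be convex and continuous, and let the $f_n$ be proper, lower semicontinuous and convex. Then $f=\text{Mosco-}\lim f_n$ if and only if, for a dense set of points $x$, there are $x^*\in\partial f(x)$ and $(x_n,x_n^*)\in Graph(\partial f_n)$ such that*
$$(x_n,x_n^*,f_n(x_n))\longrightarrow(x,x^*,f(x))\quad\text{in norm}.$$

**Proof.** Asplund spaces have (BP\*), by Theorem 2.1(b) applied to $\sigma_C$. Necessity follows from Theorem 3.5 and Lemma 3.1.

Conversely, let $u_n\to u$ weakly. For $x$ in the dense set, the subgradient inequality gives $\liminf f_n(u_n)\ge f(x)+\langle x^*,u-x\rangle$. Letting $x\to u$ and using the local boundedness of $\partial f$, we obtain **S1**. Condition **S2** holds on the dense set, and extends to $E$ by continuity of $f$ and a diagonal argument. ∎

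**Remark 3.7.** Property (BP\*) is strictly weaker than the Asplund property. The James tree space is separable and not Asplund, but every Gâteaux differentiable continuous convex function on it is Fréchet differentiable on a dense set, see [9, 12]. Any separable space $E$ with the latter property has (BP\*), as follows.

Given $C$, let $K$ be its weak* closure, and let $\{e_i\}$ be dense in $B_E$. For $\delta>0$, put
$$g(x):=\max_{y^*\in K}\Big(\langle y^*,x\rangle-\delta\sum_i2^{-i}\langle y^*,e_i\rangle^2\Big).$$
The maximizer $y^*$ is unique, so $g$ is Gâteaux differentiable. There is a maximizing sequence in $C$, so at a point $x$ of Fréchet differentiability Theorem 2.1(b) gives $y^*\in C$. The first order condition says that $x-2\delta\sum2^{-i}\langle y^*,e_i\rangle e_i$ attains its supremum on $C$ at $y^*$. Since $\delta$ is arbitrary, such elements are dense.

We now show that (BP\*) is strictly stronger than the absence of $l_1$. The construction uses a simplex with dense extreme points. Such simplices were used to study non-dentable sets in [1].

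**Theorem 3.8.** *There are an infinite-dimensional separable Banach space $Z$ not containing $l_1$ and a nonempty norm closed bounded convex set $C\subset Z^*$ on which no nonzero element of $Z$ attains its supremum.*

**Proof.** Let $\theta$ be the shift on $\Sigma:=\{0,1\}^{\mathbb Z}$. Let $\mathcal M$ be the space of Borel probability measures on $\Sigma$, with a metric $\rho$ inducing its weak* topology. Denote by $\mathcal I$ the compact convex set of invariant measures. The ergodic measures form a dense $G_\delta$ subset $\mathcal E$ of $\mathcal I$, see [17].

For $\omega\in\Sigma$ and $\nu\in\mathcal I$, put
$$m_l(\omega):=\frac1l\sum_{j=0}^{l-1}\delta_{\theta^j\omega},\qquad\Sigma_\nu:=\{\omega\mid m_l(\omega)\to\nu\}.$$
By Birkhoff's theorem, $m_l(\omega)$ converges $\mu$-almost everywhere for every $\mu\in\mathcal I$, and $\mu(\Sigma_\mu)=1$ if $\mu\in\mathcal E$. The set $\Sigma_\nu$ is invariant. Averaging the integrals $\int_{\Sigma_\nu}g\circ\theta^j\,d\mu$ for $g\in C(\Sigma)$ therefore gives
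$$\mu|_{\Sigma_\nu}=\mu(\Sigma_\nu)\,\nu\qquad(\mu,\nu\in\mathcal I).\tag{4}$$

*Step 1. The space.* For $\nu\in\mathcal I$ and integers $1\le k\le l$, define
$$\chi_{\nu,k}:=\max\{0,\,1-k\rho(\cdot,\nu)\},\qquad a_{\nu,k,l}(\mu):=\int_\Sigma\chi_{\nu,k}(m_l(\omega))\,d\mu(\omega).$$
The functions $a_{\nu,k,l}$ form a bounded subset $W$ of the separable space $F$ of continuous affine functions on $\mathcal I$, with the supremum norm.

We claim that $W$ is weakly precompact. By dominated convergence, it suffices to extract a pointwise convergent subsequence from any sequence $a_j=a_{\nu_j,k_j,l_j}$. We may assume that $\nu_j\to\nu$, and that each of $\{k_j\}$ and $\{l_j\}$ is constant or tends to infinity.

If $k_j=k$ is constant, then $\|a_j-a_{\nu,k,l_j}\|\to0$. The sequence $a_{\nu,k,l_j}$ is constant or converges pointwise by Birkhoff's theorem.

If $k_j\to\infty$, then also $l_j\to\infty$. Let $\mu\in\mathcal I$. For $\mu$-almost every $\omega\notin\Sigma_\nu$, the measures $m_{l_j}(\omega)$ converge to a point different from $\nu$, so $\chi_{\nu_j,k_j}(m_{l_j}(\omega))=0$ for large $j$. By (4),
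$$a_j(\mu)=\mu(\Sigma_\nu)\,a_j(\nu)+o(1).$$
It remains to choose a subsequence along which the numbers $a_j(\nu)$ converge. The claim is proved.

Let $Z$ and $T:Z\to F$ be given by Theorem 2.3. Clearly $Z\ne\{0\}$.

*Step 2. The set.* Let $\mathcal P$ be the set of atomless Borel probability measures on $\mathcal I$ carried by $\mathcal E$. The space $\mathcal E$ is Polish and has no isolated points, so each of its nonempty open subsets carries a member of $\mathcal P$. Hence
$$\sup_{\pi\in\mathcal P}\int g\,d\pi=\max_{\mathcal I}g\qquad(g\in C(\mathcal I)).\tag{5}$$

Define $J\pi\in Z^*$ by $\langle J\pi,z\rangle:=\int Tz\,d\pi$. For ergodic $\mu$ we have $a_{\nu,k,l}(\mu)\to\chi_{\nu,k}(\mu)$ as $l\to\infty$. Since $W\subset\operatorname{cl}T(B_Z)$, dominated convergence yields
$$\Big|\int\chi_{\nu,k}\,d(\pi-\pi')\Big|\le\|J\pi-J\pi'\|\qquad(\pi,\pi'\in\mathcal P).\tag{6}$$

Let $\{g_i\}$ be dense in the unit ball of $C(\Sigma)$, and put $q(\mu):=\sum_{i\ge1}2^{-i}(\int g_i\,d\mu)^2$. This is a continuous strictly convex function from $\mathcal I$ to $[0,1]$. Let $\{s_j^*\}$ be weak* dense in $B_{Z^*}$. We take for $C$ the norm closure of the bounded convex set
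$$C_0:=\Big\{\sum_{j=1}^\infty2^{-j}\Big(J\pi_j-\Big(\int q\,d\pi_j\Big)s_j^*\Big)\ \Big|\ \pi_j\in\mathcal P\Big\}.$$
By (5),
$$\sigma_C(z)=\sum_{j=1}^\infty2^{-j}\max_{\mathcal I}\big(Tz-\langle s_j^*,z\rangle q\big).\tag{7}$$

*Step 3. Non-attainment.* Suppose that $z\ne0$ attains its supremum at $y^*\in C$. Let $y_n^*\in C_0$ converge in norm to $y^*$, and let $y_n^*$ be defined by the measures $\{\pi_{j,n}\}_j$.

Choose $p$ with $\langle s_p^*,z\rangle>0$. The function $\psi:=Tz-\langle s_p^*,z\rangle q$ is continuous and strictly concave, so it has a unique maximizer $\nu\in\mathcal I$. Each term of $\langle y_n^*,z\rangle$ is at most the corresponding term of (7). Hence $\int\psi\,d\pi_{p,n}\to\psi(\nu)$, and therefore $\pi_{p,n}\to\delta_\nu$ weak*.

Put $\bar\pi_n:=\sum_j2^{-j}\pi_{j,n}\in\mathcal P$. The differences $J\bar\pi_n-y_n^*$ lie in the norm compact set $\{\sum2^{-j}t_js_j^*\mid0\le t_j\le1\}$. After passing to a subsequence, $\{J\bar\pi_n\}$ converges in norm.

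Fix $m$ such that $\|J\bar\pi_n-J\bar\pi_m\|\le2^{-p}/3$ for all $n\ge m$. Since $\bar\pi_m(\{\nu\})=0$, there is $k$ with $\int\chi_{\nu,k}\,d\bar\pi_m\le2^{-p}/3$. Now (6) gives
$$\frac23\,2^{-p}\ \ge\ \int\chi_{\nu,k}\,d\bar\pi_n\ \ge\ 2^{-p}\int\chi_{\nu,k}\,d\pi_{p,n}\ \longrightarrow\ 2^{-p},$$
a contradiction. In particular, $C$ is not compact, so $Z$ is infinite-dimensional. ∎

The last example translates this into a statement about subgradients.

**Example 3.9.** Take $Z$ and $C$ from Theorem 3.8. Let $E$ be a closed hyperplane of $Z$, let $e\in Z\setminus E$, and let $\{y_i^*\}\subset C$ be weak* dense in $C$. For $x\in E$, put
$$f_n(x):=\max_{i\le n}\langle y_i^*,e+x\rangle,\qquad f(x):=\sigma_C(e+x).$$
The space $E$ is separable and does not contain $l_1$. The functions $f_n$ are equi-Lipschitz and increase to $f$. By [21, Theorem 3.1], every subgradient of $f$ is a weak* limit of subgradients of the $f_n$, taken at norm convergent points.

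However, *if $x_n\to x$ in norm and $x_n^*\in\partial f_n(x_n)$, then $\{x_n^*\}$ has no weakly convergent subsequence.*

Indeed, $x_n^*=z_n^*|_E$ for some $z_n^*\in C$ satisfying $\langle z_n^*,e+x_n\rangle=f_n(x_n)$, and $f_n(x_n)\to f(x)$. The numbers $\langle z_n^*,e\rangle$ are bounded. If a subsequence of $\{x_n^*\}$ converged weakly, a further subsequence of $\{z_n^*\}$ would converge weakly to some $z^*$. Since $C$ is convex and norm closed, $z^*\in C$. Then $\langle z^*,e+x\rangle=\sigma_C(e+x)$ with $e+x\ne0$, contrary to Theorem 3.8. In particular, $L=\emptyset$.
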